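# Double-Well Potentials, Distance Functions, and the Price of Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

The PHASE loss of Lipman (2021) trains one implicit function that approximates an occupancy and whose log transform approximates the signed distance. With the interface held fixed, the distance error has order $\sqrt\epsilon\log(1/\epsilon)$, where $\sqrt\epsilon$ is the interface width. In this fixed-interface setting we determine how much can be gained by changing the even double-well potential and the pointwise transform.

An explicit new potential, read through a log-log transform, has uniform error $O(\epsilon)$ for every closed surface of positive reach. On no such surface does a fixed potential with an odd transform achieve $o(\epsilon)$.

Accuracy also has a price. To recover distances up to $1$ within $\eta$ in all balls of $\mathbb R^d$, $d\ge2$, every choice of potential, $\epsilon$ and transform needs the occupancy to absolute precision $\exp(-(1+o(1))\frac{d-1}{4\eta}\log\frac1\eta)$. The original PHASE potential attains this bound, including the constant. We also characterize the monotone potentials from which distance can be recovered at all.

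## 1 Introduction

An implicit neural representation describes a surface $\mathcal S\subset\mathbb R^d$ as the zero set of a network, usually trained to be an occupancy function or a signed distance function. Lipman (2021) obtained both from one density $u$. His PHASE loss adds a reconstruction term to the phase transition energy

$$\mathcal E(u)=\int \epsilon\|\nabla u\|^2+W(u).\tag{1}$$

The limiting perimeter bias of (1) depends on the double-well potential $W$ only through a constant (Modica, 1987). Lipman used the freedom in $W$ to obtain distances, by taking

$$W_0(s)=(1-|s|)^2,\qquad w=-\sqrt\epsilon\,\log(1-|u|)\,\operatorname{sign}u .\tag{2}$$

His Theorem 5, which rests on Varadhan (1967), shows that $w$ tends to the signed distance when the zero set is fixed. The sharp rate is $\sqrt\epsilon\log(1/\epsilon)$ (Berti & Magnanini, 2019; Hasebe et al., 2024).

This choice has two drawbacks. The error can exceed the interface width, and $|u|$ is exponentially close to $1$ at most points where the distance is to be read. We ask whether another potential, or another transform, can remove either drawback.

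We work with exact minimizers and a fixed interface, as in Lipman's Theorem 5, and we allow arbitrary pointwise transforms. Our contributions are:

*(i) Characterization.* A monotone potential encodes distance exactly when $\int_0^sW^{-1/2}$ diverges slowly as $s\uparrow1$ (Theorem 1).

*(ii) A quadratically better rate.* A logarithmic modification of $W_0$ gives error $O(\epsilon)$ for closed surfaces of positive reach, including on the medial axis (Theorem 2).

*(iii) Lower bounds on every such surface.* For a fixed potential and odd transforms, the order $\epsilon$ is optimal. Moreover, accuracy $\eta$ forces the energy to be flat to relative order $e^{-c/\eta}$ under a change that destroys the distance (Theorem 3).

*(iv) The exact price of accuracy.* We find the leading term of the precision needed in $u$ on the class of balls, and show that $W_0$ is optimal among all potentials (Theorem 4).

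## 2 Preliminaries

Throughout, $d\ge2$, $n=d-1$ and $\delta=\sqrt\epsilon$. The constant $C_d$ depends only on $d$ and may change between occurrences.

### 2.1 Potentials and minimizers

A *potential* is a continuous even function $W:[-1,1]\to[0,\infty)$ that vanishes exactly at $\pm1$. It is *monotone* if it is nonincreasing on $[0,1]$.

A *region* is an open set $O\subset\mathbb R^d$, bounded or not, with nonempty compact Lipschitz boundary. The *depth* of $x\in\overline O$ is $d_O(x)=\operatorname{dist}(x,\partial O)$. A *minimizer on $O$* minimizes (1), integrated over $O$, among all $u\in W^{1,2}_{\rm loc}(\mathbb R^d;[0,1])$ that vanish outside $O$. Minimizers exist by the direct method and are continuous up to the boundary (Giusti, 2003, Chapter 7). They need not be unique.

A *closed surface* $\mathcal S$ is the boundary of a bounded region $\mathcal I$, with exterior $\mathcal O=\mathbb R^d\setminus\overline{\mathcal I}$. Its signed distance $d_{\mathcal S}$ is negative in $\mathcal I$. It has *reach at least $\rho$* if each of its points is touched by a ball of radius $\rho$ in $\mathcal I$ and by one in $\mathcal O$. A *signed minimizer* is a minimizer on $\mathcal O$ minus a minimizer on $\mathcal I$.

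### 2.2 The profile transform

Put

$$V=W/\epsilon,\qquad \Psi(s)=\int_0^sW^{-1/2},\qquad \Phi=\delta\Psi,\qquad L=\Phi(1)\in(0,\infty].$$

We call $w=\Phi(u)$ the *profile transform* of $u$. For $W_0$ it is the log transform (2).

Let $q:[0,L)\to[0,1)$ be the inverse of $\Phi$, extended by $1$ beyond $L$. Then $q'=\sqrt{V(q)}$ and $q(t)=q_1(t/\delta)$, where $q_1$ does not depend on $\epsilon$. We will use

$$m(t)=\min_{[0,t]}(q')^2,\qquad b(t)=\frac{1-q(t)}{q'(t)},$$

the latter for $t<L$. Since $\int_0^tq'\le1$, we have $m(t)\le t^{-2}$.

### 2.3 Decoders

A *decoder* is any function $T:\mathbb R\to\mathbb R$. The triple $(W,\epsilon,T)$ is *$(\eta,\tau)$-accurate* on a class of regions if

$$|T(s)-d_O(x)|\le\eta\quad\text{whenever}\quad |s-u(x)|\le\tau,$$

for every $O$ in the class, every minimizer $u$ on $O$, and every $x\in\overline O$ of depth at most $1$. Thus $\eta>0$ is the distance error, and $\tau\ge0$ is the absolute error tolerated in the density.

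We use two classes. The class $\mathcal B$ consists of all balls. The class $\mathcal C$ consists of the regions that are touched from outside by a unit ball at every boundary point. It contains all bounded convex regions, and both sides of every closed surface of reach at least $1$.

## 3 Results

Full proofs are in the supplementary Sections 6–8.

### 3.1 Potentials that encode distance

**Theorem 1.** *For a monotone potential $W$ the following are equivalent.*

*(a) There are decoders $T_\epsilon$ such that $(W,\epsilon,T_\epsilon)$ is $(o(1),0)$-accurate on $\mathcal B$ as $\epsilon\downarrow0$.*

*(b) The profile transform is $(o(1),0)$-accurate on $\mathcal C$ as $\epsilon\downarrow0$.*

*(c) $\Psi(1)=\infty$, and $(1-s)\Psi'(s)/\Psi(s)\to0$ as $s\uparrow1$.*

For example, among monotone potentials with $W(s)\asymp(1-|s|)^\alpha$, only those with $\alpha=2$ encode distance. Condition (c) does leave room for logarithmic factors, and these can change the rate.

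### 3.2 The log-log transform

Consider the following monotone potential and its profile transform:

$$W_*(s)=(1-|s|)^2\log^2\frac{e}{1-|s|},\qquad w=\sqrt\epsilon\,\log\log\frac{e}{1-|u|}\,\operatorname{sign}u.\tag{3}$$

Its interface is about as wide as that of $W_0$. The profile reaches $1/2$ at about $0.53\sqrt\epsilon$, against $0.69\sqrt\epsilon$ for $W_0$.

**Theorem 2.** *Let $\mathcal S$ be a closed surface of reach at least $\rho$, let $\epsilon>0$, and let $u$ be a signed minimizer for $W_*$. Then*

$$\sup_{\mathbb R^d}|w-d_{\mathcal S}|\le C_d\,\epsilon/\rho .$$

### 3.3 Lower bounds on every surface

In the next theorem the potential and the decoder may be tailored to the surface.

**Theorem 3.** *Let $\mathcal S$ be a closed surface of reach at least $\rho$, with $\mathcal I$ contained in a ball of radius $R$. Let $W$ be any potential and $u$ a signed minimizer. Suppose an odd decoder $T$ satisfies $|T(u)-d_{\mathcal S}|\le\eta$ on $\{|d_{\mathcal S}|\le\rho\}$.*

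*(a) There is $c_W>0$, depending only on $W$, such that $\eta\ge c_W\,\epsilon/R$ whenever $\epsilon\le c_W\rho^2$.*

*For arbitrary $\epsilon$, assume $0<\eta\le\rho/16$ and put $\kappa=\frac R\rho\exp\big(-\frac{(d-1)\rho^2}{32R\eta}\big)$. Then:*

*(b) There is a segment along which $d_{\mathcal S}$ changes by $\rho/4$, while $u$ varies by at most $C_d\sqrt\kappa$.*

*(c) There is a density $\tilde u$ with the same sign as $u$ that is constant on a segment along which $d_{\mathcal S}$ changes by $\rho/4$, and that satisfies*

$$\mathcal E(\tilde u)\le\big(1+C_d(R/\rho)^d\kappa\big)\,\mathcal E(u).$$

Part (a) matches Theorem 2. In part (c), every decoder errs by at least $\rho/8$ on $\tilde u$. Hence the value of the energy certifies an accurate distance only when it is exponentially close to the minimum. This remains true if the network outputs $w$, or any other reparametrization of $u$.

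### 3.4 Optimal precision

**Theorem 4.** *(a) Let $W$ be any potential, and let $(W,\epsilon,T)$ be $(\eta,\tau)$-accurate on $\mathcal B$ with $\tau>0$. Then for every $\theta$ with $12\eta\le\theta<1/4$,*

$$\log\frac1{\theta\tau}\ \ge\ (1-4\theta)\,\frac{d-1}{4\eta}\Big(\log\frac{\theta}{2\eta}-2\Big).\tag{4}$$

*(b) Let $\delta=\sqrt\epsilon\le1$, and let $T(s)=-\delta\log(1-s)+\frac{d-1}4\,\delta\log\frac1\delta$ for $s<1$. Then $(W_0,\epsilon,T)$ is $(\eta,\tau)$-accurate on $\mathcal C$ with*

$$\eta=\tfrac{d-1}4\,\delta\log\tfrac1\delta+C_d\delta,\qquad \tau=\tfrac12e^{-1/\delta-2(d-1)}.$$

*Consequently, on either class, the supremum $\tau_*(\eta)$ of the tolerances achievable at accuracy $\eta$ satisfies, as $\eta\downarrow0$,*

$$\log\frac1{\tau_*(\eta)}=\frac{d-1}{4\eta}\Big(\log\frac1\eta+O\Big(\log\log\frac1\eta\Big)\Big).\tag{5}$$

For instance, take $d=3$, $\eta=10^{-3}$ and $\theta=0.1$ in (4). Whatever the potential and the decoder, the density must be known to more than 800 binary places.

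**Intuition and proof idea.** For smooth $W$, the profile transform formally solves

$$\|\nabla w\|^2-1=a(w)\,\Delta w,\qquad a=-q'/q''.$$

Choosing a potential therefore amounts to choosing a viscosity that depends on depth. For $W_0$ the viscosity is the constant $\delta$. For $W_*$ it dies out beyond the interface layer, so the error stops accumulating there.

Heuristically, curvature produces an error proportional to $\int a$, while the slope $q'$ shrinks by the factor $\exp(-\int 1/a)$. By Cauchy–Schwarz the two integrals cannot both be small, and a constant viscosity balances them best. The proofs make this precise through the discrepancy $V(u)-\|\nabla u\|^2$ on balls, which requires no derivatives of $W$.

## 4 Previous work

For the linear equation associated with $W_0$, convergence is due to Varadhan (1967). Berti & Magnanini (2019) obtain rates by comparison with balls and their exteriors, a scheme that we also follow. Hasebe et al. (2024) prove the rate $\sqrt\epsilon\log(1/\epsilon)$ and show on a ball that it is sharp. Theorem 4(b) is a short consequence of such estimates; the new part of that theorem is the lower bound over all potentials. Chaintron & Daudin (2025) prove the analogous optimal rate for quadratic Hamilton–Jacobi equations with constant viscosity. Theorem 2 goes below this rate because its viscosity depends on the solution.

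Wang et al. (2025) rewrite the energy for $W_0$ in the variable $w$, and observe that it loses influence far from the surface. Theorem 3(c) shows that no potential cures this while keeping the distance accurate. For convolution formulas, Feng et al. (2026) remark that slowly decaying kernels lose accuracy and rapidly decaying ones are unstable. We are not aware of an earlier lower bound that covers all potentials. Methods that also use $\nabla u$, such as the heat method (Crane et al., 2013), fall outside our notion of decoder.

Several of our tools are classical. Writing a phase field as $q(w)$ is standard for the Allen–Cahn equation (Evans et al., 1992; Ilmanen, 1993). The sign of the discrepancy is a radial form of the gradient bound of Modica (1985). Minimizers on balls serve as barriers in Sourdis (2012). Condition (c) of Theorem 1, and the last step in proving its necessity, belong to the theory of slow and rapid variation (Bingham et al., 1987).

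## 5 Conclusions

At a given interface width, the distance error of PHASE can be reduced to order $\epsilon$, and no fixed potential with an odd decoder does better. At a given precision of the occupancy, the original potential is already optimal to leading order.

These statements concern exact minimizers with a prescribed zero set. We have not analyzed the averaged reconstruction term or network training. The lower bounds suggest that better conditioning must come from another gradient term, an additional loss, or a decoder that sees more than one value of $u$.

## 6 Radial minimizers

### 6.1 Comparison

**Lemma 1.** *Every region has a smallest and a largest minimizer, and both are nondecreasing with respect to inclusion of regions. On a ball, both are radial and nonincreasing. On the exterior of a ball the largest minimizer is radial, and it is nondecreasing if $W$ is monotone.*

*Proof.* Let $u_i$ be a minimizer on $O_i$, where $O_1\subset O_2$. Then $\min(u_1,u_2)$ is admissible on $O_1$ and $\max(u_1,u_2)$ is admissible on $O_2$. Their energies have the same sum as those of $u_1$ and $u_2$, so both are minimizers.

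The minimizers on one region thus form a lattice, which is compact in $L^2_{\rm loc}$. The elements that minimize and maximize $\int ue^{-\|x\|}$ are the smallest and the largest. Their monotonicity under inclusion follows from the first paragraph. Being unique, they inherit the symmetries of the region.

On a ball, the symmetric decreasing rearrangement of a minimizer is a minimizer, by the Pólya–Szegő inequality. An extremal minimizer is comparable with its rearrangement and has the same integral, so the two coincide. Outside a ball, if $W$ is monotone, replacing a radial function by its running maximum does not increase the energy. $\square$

### 6.2 Inside a ball

Let $u=u(r)$ be a radial nonincreasing minimizer on a ball of radius $R$. Put

$$w=\Phi(u),\qquad p=-w',\qquad P=V(u)-(u')^2,\qquad \ell(r)=R-r-w(r).$$

We call $\ell$ the *lag*. It is the amount by which $w$ underestimates the depth. Square brackets denote evaluation at a given depth, as in $u[t]=u(R-t)$. Relations involving derivatives hold almost everywhere.

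**Lemma 2.** *The function $P$ has a locally absolutely continuous representative on $(0,R]$, and*

$$P'=\frac{2n}r(u')^2,\qquad V(u(0))\le P(r)\le m(w(r)).\tag{6}$$

*Moreover, $0\le p\le1$ and $\ell(r)=\int_r^R(1-p)$. With $A=n2^{n+3}$,*

$$P(r)\ge\frac{2n\,(u(s)-u(r))^2}{r(r-s)}\qquad\text{for }0\le s<r,\tag{7}$$

$$\frac1{1-p}\le2+\frac rn(\log P)'\qquad\text{where }P>0,\tag{8}$$

$$1-p\le\frac{A}{r\,V(u)}\int_u^1\sqrt V\qquad\text{where }u<1.\tag{9}$$

*If $W$ is monotone, the right side of (9) is at most $A\,b(w)/r$.*

*Proof.* For $\zeta\in C_c^\infty(0,R)$ and small $t$, define a competitor by $u_t(r+t\zeta(r))=u(r)$. Up to a constant factor, its energy is

$$\int_0^R\Big(\frac{(u')^2}{1+t\zeta'}+V(u)(1+t\zeta')\Big)(r+t\zeta)^n\,dr.$$

The derivative at $t=0$ vanishes. Hence $(r^nP)'=nr^{n-1}(P+2(u')^2)$ in distributions, which is the identity in (6). In particular, $P$ is nondecreasing.

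Suppose that $P(0+)<V(u(0))$. Then $(u')^2$ is bounded away from zero near $0$, so the identity gives $P(0+)=-\infty$. Since $(u')^2\ge-P$, it also gives $(r^{2n}P)'\ge0$. Therefore $(u')^2\ge-P\ge cr^{-2n}$ near $0$ for some $c>0$, and the energy is infinite. This contradiction proves $P\ge V(u(0))\ge0$.

Where $u<1$ we have $P=V(u)(1-p^2)$, so $0\le p\le1$. If $u$ reaches $1$, then $L<\infty$, and $w=L$ on the core $\{u=1\}$. In either case $w$ is $1$-Lipschitz with $w(R)=0$, which gives the formula for $\ell$.

For $s\ge r$ we have $P(r)\le P(s)\le q'(w(s))^2$. Since $w$ maps $[r,R]$ onto $[0,w(r)]$, this completes (6).

Inequality (7) follows by integrating $P'$ over $[s,r]$ and applying Cauchy–Schwarz. Inequality (8) follows from

$$(\log P)'=\frac{2n}r\,\frac{p^2}{1-p^2},\qquad \frac1{1-p}\le\frac2{1-p^2}.$$

For (9), fix $r$ and put $H=\int_{u(r)}^1\sqrt V=\int_{w(r)}^\infty(q')^2$. Replace $u(s)$ for $s<r$ by $q(w(r)+r-s)$. Minimality gives

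$$\int_0^r\big((u')^2+V(u)\big)s^n\,ds\le2r^nH.$$

By the monotonicity of $P$ and the identity in (6),

$$P(r)=P(r/2)+\int_{r/2}^rP'\le\frac2r\int_{r/2}^rV(u)+\frac{4n}r\int_{r/2}^r(u')^2\le\frac{AH}r .$$

Now use $1-p\le1-p^2=P/V(u)$. For monotone $W$ we also have $H\le(1-u)\sqrt{V(u)}$. $\square$

We record two consequences. First, for $0<\gamma\le t\le R-\gamma$,

$$\frac nR\big(u[t+\gamma]-u[t]\big)^2\le\ell[t]\,\max_{t-\gamma\le s\le t}V(u[s]).\tag{10}$$

To see this, integrate $P[t]\le P\le2V(u)(1-p)$ over the depths $[t-\gamma,t]$, and bound $P[t]$ from below by (7).

Second, fix $W$, $\epsilon$ and $0\le t<L$. Then

$$\text{the least depth at which }u=q(t)\text{ tends to }t\text{ as }R\to\infty.\tag{11}$$

Indeed, while $w\le t$, inequality (9) gives $1-C/r\le p\le1$ with $C$ independent of $R$.

The next lemma reduces arbitrary decoders to the profile transform.

**Lemma 3.** *If $(W,\epsilon,T)$ is $(\eta,0)$-accurate on $\mathcal B$, then $L\ge1-4\eta$. On every ball of radius $R<1-4\eta$, each radial nonincreasing minimizer has $\ell\le2\eta$.*

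*Proof.* By (11), $|T(q(t))-t|\le\eta$ for $0\le t<\min(L,1)$. Hence $\ell\le2\eta$ at every point of depth at most $1$ where $w<\min(L,1)$.

Suppose $L<1$ and consider the unit ball. If $u(0)<1$, then $L>w(0)\ge1-2\eta$. Otherwise $u=1$ exactly on some interval $[0,r_*]$. The value $T(1)$ is within $\eta$ of all depths in this core, so $r_*\le2\eta$. By continuity $\ell(r_*)\le2\eta$, and so $L=w(r_*)\ge1-4\eta$.

Finally, if $R<1-4\eta$, then $w\le R<\min(L,1)$ throughout the ball. $\square$

### 6.3 Outside a ball

**Lemma 4.** *Let $W$ be monotone, and let $u(r)$ be the largest minimizer outside a ball. Where $u<1$, the function $w=\Phi(u)$ satisfies*

$$1\le w'\le1+2n\,b(w)/r.$$

*Proof.* The identity $P'=2n(u')^2/r$ holds as before. The function $P$ is monotone, and it is integrable because the energy is finite. So $P(\infty)=0$ and $P\le0$.

By Lemma 1, $u$ is nondecreasing, and hence $(u')^2=V(u)-P$ is nonincreasing. Thus

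$$0\le-P(r)=\int_r^\infty\frac{2n}s(u')^2\,ds\le\frac{2n}r\,u'(r)(1-u(r)).$$

Dividing by $V(u)$ gives $0\le(w')^2-1\le2n\,w'b(w)/r$. Therefore $w'\ge1$, and $w'-1\le w'-1/w'\le2n\,b(w)/r$. $\square$

## 7 Distance functions

We use Lemma 1 in two ways. A minimizer on $O$ lies above the smallest minimizer on any ball contained in $O$. It also lies below the largest minimizer outside any ball disjoint from $O$. If the latter ball has radius $\rho$ and touches $\partial O$ at a point nearest to $x$, then $x$ is within $\rho+d_O(x)$ of its center.

**Proof of Theorem 1.** Clearly (b) implies (a).

*(c) implies (b).* We have $b(t)=\delta b_1(t/\delta)$, where $b_1=(1-q_1)/q_1'$ is continuous on $[0,\infty)$. Substituting $s=q_1(t)$ shows that the limit in (c) means $b_1(t)/t\to0$. Hence $\beta=\sup_{[0,2]}b$ tends to $0$ with $\epsilon$.

Let $O\in\mathcal C$ and $0<d_O(x)\le1$. Comparison with the ball $B(x,d_O(x))$, together with (9), gives

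$$w(x)\ge d_O(x)-\int_0^1\min(1,A\beta/r)\,dr.$$

Outside a unit ball, Lemma 4 gives $w'\le1+2n\beta$ as long as $w\le2$. Once $2n\beta<1$, comparison gives $w(x)\le d_O(x)+2n\beta$. Both errors tend to zero uniformly.

*(a) implies (c).* Let $\eta=\eta_\epsilon\to0$ be the accuracy. Lemma 3 gives $\delta\Psi(1)\ge1-4\eta$, so $\Psi(1)=\infty$.

Fix $\lambda>1$, and put $a=1/(2\lambda)$ and $\gamma=(\lambda a-a)/3$. On the ball of radius $\lambda a=1/2$ we have $\ell\le2\eta\le\gamma/2$ for small $\epsilon$. Since $W$ is monotone, $q'$ is nonincreasing.

At depths in $[a+\gamma,a+2\gamma]$ we have $w\ge a$, so $V(u)\le q'(a)^2$. Between the depths $a+2\gamma$ and $\lambda a$, the function $w$ increases by at least $\gamma/2$ and does not exceed $\lambda a$. So $u$ increases there by at least $\gamma q'(\lambda a)/2$. Now (10) gives

$$n\gamma^2q'(\lambda a)^2\le4\eta\,q'(a)^2.$$

Letting $\epsilon\downarrow0$, we obtain $q_1'(\lambda t)/q_1'(t)\to0$ as $t\to\infty$. For large $t$ this ratio is at most $1/(2\lambda)$, and then

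$$1-q_1(t)=\int_t^\infty q_1'\le\sum_{k\ge0}(\lambda-1)\lambda^kt\,q_1'(\lambda^kt)\le2(\lambda-1)\,t\,q_1'(t).$$

Since $\lambda>1$ was arbitrary, $b_1(t)/t\to0$. $\square$

**Proof of Theorem 2.** The potential $W_*$ is monotone because $t\log(e/t)$ increases on $(0,1]$. Direct computation gives

$$\Psi(s)=\log\log\frac e{1-s},\qquad L=\infty,\qquad b(t)=\delta e^{-t/\delta}.$$

We first show that on a ball of any radius $R$,

$$0\le\ell\le C_d\,\epsilon/R.\tag{12}$$

If $R\le4A\delta$, then $\ell\le R\le16A^2\epsilon/R$. Otherwise we use (9), which gives $1-p\le A\delta e^{-w/\delta}/r$. For $r\ge R/2$ it follows that $p\ge1/2$, and hence $w\ge(R-r)/2$. Therefore

$$\int_{R/2}^R(1-p)\le\frac{2A\delta}R\int_0^\infty e^{-t/(2\delta)}dt=\frac{4A\epsilon}R.$$

For $r\le R/2$ we have $w\ge R/4$. Using $1-p\le\sqrt{1-p}$,

$$\int_0^{R/2}(1-p)\le\sqrt{2A\delta R}\;e^{-R/(8\delta)}\le C_d\,\epsilon/R,$$

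because $y^{3/2}e^{-y/8}$ is bounded for $y>0$. This proves (12).

Now let $O$ be $\mathcal I$ or $\mathcal O$, and let $x\in O$. Then $x$ has depth $d_O(x)$ in some ball of radius at least $\rho$ contained in $O$. If $d_O(x)\ge\rho$, take $B(x,d_O(x))$. Otherwise take the tangent ball of radius $\rho$ at the nearest boundary point. Comparison and (12) give $|w(x)|\ge d_O(x)-C_d\epsilon/\rho$.

Outside a ball of radius $\rho$, Lemma 4 gives $w(r)\ge r-\rho$, and then

$$w(r)-(r-\rho)\le\frac{2n}\rho\int_0^\infty\delta e^{-t/\delta}dt=\frac{2n\epsilon}\rho.$$

In particular, that minimizer never reaches $1$. Comparison gives $|w(x)|\le d_O(x)+2n\epsilon/\rho$. $\square$

## 8 Lower bounds

**Proof of Theorem 3.** Translate the enclosing ball until its boundary touches $\mathcal S$ at a point $x_0$, with outer normal $\nu$. Note that $\rho\le R$. For $0\le t\le\rho$ we have $d_{\mathcal S}(x_0\pm t\nu)=\pm t$. Put $u_\pm(t)=|u(x_0\pm t\nu)|$.

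Let $U$ be the largest minimizer on the enclosing ball. By Lemmas 1 and 2, $u_-(t)\le U[t]\le q(t)$. The exterior $\mathcal O$ contains arbitrarily large balls tangent at $x_0$, so Lemma 1 and (11) give $u_+(t)\ge q(t)$.

Fix $t\le\rho$ and put $\sigma=\Phi(u_-(t))\le t$. Since $u_+(0)=0$ and $u_+(\sigma)\ge u_-(t)$, there is $t'\le\sigma$ with $u_+(t')=u_-(t)$. The decoder is odd, so $T(u_-(t))$ is within $\eta$ of both $t$ and $t'$. It follows that

$$t-2\eta\le\Phi(u_-(t))\le\Phi(U[t])\le t\qquad(0\le t\le\rho).\tag{13}$$

Thus the lag of $U$ is at most $2\eta$ up to depth $\rho$. Below, $P$ and $p$ refer to $U$.

*Part (a).* Put $a=\Psi(1/2)$ and $t=a\delta$. Taking $c_W\le a^{-2}$ ensures $t\le\rho$. If $2\eta\ge t/4$, then $\eta\ge t^2/(8R)=a^2\epsilon/(8R)$. Otherwise (13) gives

$$U[t]-U[t/2]\ge q_1(3a/4)-q_1(a/2)=:c>0,$$

where $c$ depends only on $W$. Applying (10) to the depths $0,t/2,t$ yields $2\eta\ge nc^2\epsilon/(R\max W)$.

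*Part (b).* Put $\omega=q(7\rho/8)-q(\rho/2)$. Since $2\eta\le\rho/8$, (13) gives $L\ge7\rho/8$ and $U[\rho]-U[\rho/2]\ge\omega>0$. By (7) and (6),

$$P[\rho/2]\ge\frac{4n\omega^2}{R\rho},\qquad P[\rho/4]\le m(\rho/8).$$

Apply Cauchy–Schwarz and (8) over the depths $[\rho/4,\rho/2]$:

$$\frac{\rho^2}{16}\le\int(1-p)\int\frac1{1-p}\le2\eta\Big(\frac\rho2+\frac Rn\log\frac{P[\rho/4]}{P[\rho/2]}\Big).$$

The logarithm is therefore at least $\frac{n\rho^2}{32R\eta}-\frac n2$. Combining these bounds, and then using $m(t)\le t^{-2}$, we get

$$\omega^2\le C_d\,\kappa\,\rho^2\,m(\rho/8)\le C_d\,\kappa.\tag{14}$$

For $t\in[5\rho/8,7\rho/8]$, (13) places $u_-(t)$ in the interval $[q(\rho/2),q(7\rho/8)]$, whose length is $\omega$. This proves (b).

*Part (c).* Choose $s\in[\rho/2,5\rho/8]$ with $q'(s)\le8\omega/\rho$, and set $\tilde u=\max(u,-q(s))$. By (13), $\tilde u(x_0-t\nu)$ is constant for $t\in[3\rho/4,\rho]$.

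Where $\tilde u\ne u$, its energy density is $\epsilon q'(s)^2$. So (14) gives

$$\mathcal E(\tilde u)-\mathcal E(u)\le\epsilon\,q'(s)^2|\mathcal I|\le C_d\,\epsilon\,\kappa\,m(\rho/8)R^d.$$

The set $\mathcal I\cap B(x_0,\rho/8)$ contains a ball of radius $\rho/16$. On it $|u|\le U\le q(\rho/8)$, and hence $W(u)\ge\epsilon\,m(\rho/8)$. Thus $\mathcal E(u)\ge\epsilon\,m(\rho/8)\rho^d/C_d$, which proves (c). $\square$

**Proof of Theorem 4.** *Part (a).* Put $h=2\eta$, so that $6h\le\theta$, and put $f=-\log m$. By Lemma 3, $f$ is finite and nondecreasing on $[0,1-2h)$, and $\ell\le h$ on every ball of radius less than $1-2h$.

*Step 1: the tolerance limits the growth of $f$.* Consider the ball of radius $1-3h$. The depths at $r=0$ and $r=2h$ differ by more than $2\eta$. So $u(0)-u(2h)>2\tau$, since otherwise the midpoint of these two values would be decoded within $\eta$ of both depths.

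We have $w(2h)\ge1-6h\ge1-\theta$. Therefore (6) and (7) give

$$m(1-\theta)\ge P(2h)\ge2n\tau^2/h^2\ge\tau^2.$$

Together with $m(\theta)\le\theta^{-2}$, this yields

$$f(1-\theta)-f(\theta)\le2\log\frac1{\theta\tau}.$$

Let $J=[3\theta,1-\theta]$ and $M=\frac{2}{1-4\theta}\log\frac1{\theta\tau}$. For $0\le a\le2\theta$, the monotonicity of $f$ gives

$$\frac1{|J|}\int_J\big(f(R)-f(R-a)\big)\,dR=\frac1{|J|}\Big(\int_{1-\theta-a}^{1-\theta}f-\int_{3\theta-a}^{3\theta}f\Big)\le Ma.\tag{15}$$

*Step 2: each ball forces $f$ to grow.* Fix $R\in J$. On the ball of radius $R$, put $G=\log(P/m(R))$. By (6) and the bound $\ell\le h$,

$$0\le G(r)\le f(R)-f(R-r-h)\qquad(0<r\le\theta).\tag{16}$$

Let $\Lambda=\int_h^\theta dr/r=\log(\theta/h)$. Cauchy–Schwarz, (8) and an integration by parts give

$$\begin{aligned}\Lambda^2&\le\int_h^\theta(1-p)\,dr\int_h^\theta\frac{dr}{r^2(1-p)}\\&\le h\Big(\frac2h+\frac1n\int_h^\theta\frac{G'}r\,dr\Big)\\&\le2+\frac hn\Big(\frac{G(\theta)}\theta+\int_h^\theta\frac G{r^2}\,dr\Big).\end{aligned}$$

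*Step 3: average over the radius.* Insert (16), average over $R\in J$, and apply (15) with $a=r+h$:

$$\Lambda^2\le2+\frac{hM}n\Big(\frac{\theta+h}\theta+\int_h^\theta\frac{r+h}{r^2}\,dr\Big)=2+\frac{hM}n(\Lambda+2).$$

Hence $hM/n\ge(\Lambda^2-2)/(\Lambda+2)\ge\Lambda-2$, which is (4).

*Part (b).* For $W_0$ the energy is strictly convex on admissible functions, and $b\equiv\delta$. Let $\xi$ be uniformly distributed on the unit sphere. On $B(0,R)$ the unique minimizer is given by

$$1-u(x)=\mathbb E\,e^{\langle x,\xi\rangle/\delta}\big/\,\mathbb E\,e^{R\xi_1/\delta},$$

since this function solves $\epsilon\Delta v=v$, takes values in $[0,1]$, and equals $1$ on the boundary.

Restricting to a cap of angular radius $(1+a)^{-1/2}$ shows that $\mathbb E\,e^{a\xi_1}\ge e^a(1+a)^{-n/2}/C_d$ for $a\ge0$. Let $O\in\mathcal C$ and $d_O(x)\le1$. Comparison with $B(x,d_O(x))$, and with the exterior of a unit ball using Lemma 4, gives

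$$d_O(x)-\frac n2\,\delta\log\frac1\delta-C_d\delta\ \le\ w(x)\ \le\ d_O(x)+2n\delta.$$

In particular, $1-u(x)\ge e^{-1/\delta-2n}=2\tau$. Changing $u(x)$ by at most $\tau$ therefore changes $w(x)$ by at most $\delta\log2$. Adding the shift $\frac n4\delta\log\frac1\delta$ proves (b).

*Formula (5).* For the lower bound, take $\theta=1/\log(1/\eta)$ in (4). For the upper bound, apply (b) with

$$\frac1\delta=\frac n{4\eta}\Big(\log\frac1\eta+2\log\log\frac1\eta\Big).$$

Then $\log\frac1\delta=\log\frac1\eta+\log\log\frac1\eta+O(1)$, so the error in (b) is at most $\eta$ once $\eta$ is small. Since $\mathcal B\subset\mathcal C$, both bounds apply to both classes. $\square$
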